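# Breaking Two-source Extractors with Entangled Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every two-source extractor with one output bit remains secure, with somewhat weaker parameters, when its inputs are independent conditioned on quantum side information. We show that this fails when the inputs are produced by separate processes that share entanglement. If the processes are modelled by commuting operator algebras, possibly of infinite dimension, then every function whose sign matrix has optimal spectral norm, up to a constant factor, is constant on some $n$-bit sources with min-entropies $k_1+k_2=n-O(1)$. This is tight, and it applies to the Paley extractor and to almost all functions. In the same model, no function has error decaying exponentially in the entropy above a sublinear threshold. In finite dimensions, we show that some extractors for entropy $O(\log n)$ fail at entropy $n-O(\log n)$.

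## 1 Introduction

A two-source extractor turns two weakly random $n$-bit strings, with min-entropies $k_1$ and $k_2$, into nearly uniform bits. For independent strings, the inner product works when $k_1+k_2$ exceeds $n$, whereas a random function needs only logarithmic entropy [CG88]. Explicit constructions now reach every constant entropy rate [Li26, Lew26].

Kasher and Kempe began the study of these extractors against quantum adversaries [KK10]. Generic reductions to classical security were then given for independent sources [CLW14] and for the Markov model, where the sources are independent given the side information [APS16]. Miller, Sandfuchs and Ferradini [MSF25] showed that the extractor of Dodis et al. [DEOR04] loses nothing against product-type quantum side information. With full-rank matrices and $m$ output bits, its error is at most

$$2^{-(k_1+k_2+2-n-m)/2}. \tag{1}$$

They proposed looking for comparable improvements for other extractors, in particular ones that need less entropy.

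Conditional independence is hard to justify in an experiment. What can be enforced, for example by spacelike separation, is that the two processes generating the strings do not interact. They may still act on an entangled state. This is the two-process model of Sandfuchs, Ferradini and Renner [SFR25], which is closely related to the quantum measurement adversary of Aggarwal, Boddu, Jain and Obremski [ABJO21]. Both papers prove the inner product secure when $k_1+k_2$ exceeds $n$.

It is natural to ask whether this requirement belongs to the inner product or to the model. Do better classical extractors remain better, and is there a generic reduction? The closest separation we know is due to Chakraborty, Banik and de Wolf [CBW26]. It concerns bounded storage and an extractor that uses a long seed and sources of entropy $n-O(\sqrt n)$.

### 1.1 Overview of results

We consider *tensor sources*, which are the finite-dimensional sources of [SFR25], and the larger class of *commuting sources*, where the two laboratories are commuting von Neumann algebras. The latter is the description of spacelike separation used in algebraic quantum field theory. In both cases, the entropy of each string is conditioned on everything outside its laboratory.

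We treat one output bit, since an attack on the first bit also breaks a longer output. Let $F_{xy}=(-1)^{\mathrm{Ext}(x,y)}$. Its operator norm satisfies $\|F\|\ge 2^{n/2}$.

**Theorem 1.1 (informal).** *If $\|F\|=O(2^{n/2})$, then $\mathrm{Ext}$ is constant on a commuting source for all $k_1,k_2$ with $k_1+k_2\le n-O(1)$. Above this threshold, and for $k_1,k_2\le n-3$, its worst-case error on commuting sources is (1) with $m=1$, up to a constant factor.*

Thus a random function is no better than the inner product in this model. The formal statement, Theorem 4.4, covers every value of $\|F\|$. It has consequences for arbitrary functions.

**Theorem 1.2 (informal).** *If a function has error at most $2^{-c(k-t)}$ on commuting sources with $k_1=k_2=k$, for all $k$, then $t\ge \frac{c}{1+c}n-O_c(1)$. Moreover, every function has worst-case error $\Omega(2^{-k/4})$ on such sources when $0\le k\le n/2-3$.*

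For independent sources, a random function achieves $c=1/2$ with $t=\log n+O(1)$. The formal statements are Corollary 4.7 and Theorem 4.8. A second, more elementary attack rules out a generic reduction in finite dimensions.

**Theorem 1.3 (informal).** *There is a strong two-source extractor for entropy $O(\log n)$, with error $O(1/n)$, that takes a fixed value with probability $0.99$ on a tensor source with entropies $n-O(\log n)$.*

This follows from Theorem 4.11. Theorem 4.10 breaks known explicit extractors in the same way. None of our attacks uses side information: the output bit itself is biased.

| Sources | Function | Outcome | Proof/source |
|---|---|---|---|
| Markov | any classical extractor | secure | [APS16] |
| Tensor | inner product | secure above $k_1+k_2=n$ | [ABJO21, SFR25] |
| Commuting | any with norm $O(2^{n/2})$ | threshold $k_1+k_2=n\pm O(1)$ | Corollary 4.5 |
| Commuting | any with classical error $\varepsilon$ at entropy $n-1$ | constant at entropy $\log\frac1\varepsilon-14$ | Corollary 4.6 |
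| Tensor | some extractor for entropy $O(\log n)$ | fails at entropy $n-O(\log n)$ | Theorem 4.11 |

*Table 1: One-bit extraction in the different models.*

The main attack prepares a superposition of two states, each with high entropy. Their components at $(x,y)$ agree up to the sign $F_{xy}$, so all outcomes with $F_{xy}=-1$ cancel. We build the two states from noncommuting variables with prescribed fourth moments, using the deformed Fock spaces of Bożejko and Speicher [BS94].

The scale $2^{n/2}$ also appears in sum-of-squares lower bounds for planted clique [BHK+16]. Those give pseudo-distributions of bounded degree for random graphs. Here we obtain actual states, for every matrix of small norm.

### 1.2 Organization of the paper

Section 2 collects the tools that we cite, and Section 3 defines the models. Section 4 contains the attacks. Section 5 discusses what remains open. Two proofs are deferred to the appendices.

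## 2 Preliminaries

**Notation.** Logarithms have base 2. Unless stated otherwise, the alphabets $\mathcal X,\mathcal Y$ have size $N=2^n$. For a scalar matrix, $\|\cdot\|_1$ is the trace norm and $\mathbb E$ is the average of its entries. Products inside $\mathbb E$ are entrywise.

A *tracial algebra* $(\mathcal M,\tau)$ is a von Neumann algebra with a faithful normal tracial state. For a matrix $Z$ over $\mathcal M$, we write $\|Z\|$ for its operator norm and $\|Z\|_2^2=\sum_{u,v}\tau(Z_{uv}^*Z_{uv})$.

### 2.1 Matrix norms

For a real matrix $\Theta$, let $\gamma_2(\Theta)$ be the least $\gamma$ such that $\Theta_{xy}=\langle u_x,v_y\rangle$ for vectors of squared length at most $\gamma$. Direct sums show that $\gamma_2$ is subadditive. Tensor products show that it is submultiplicative under entrywise products. We also use the factorization form of Grothendieck's theorem.

**Lemma 2.1 ([Pis12]).** *Let $F$ be real, with $|a^TFb|\le M$ for all vectors $a,b$ with entries in $[-1,1]$. There are probability vectors $\mu,\nu$ such that, for all real $a,b$,*

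$$|a^TFb|\le 2M\Big(\sum_x\mu_xa_x^2\Big)^{1/2}\Big(\sum_y\nu_yb_y^2\Big)^{1/2}.$$

### 2.2 Deformed Fock spaces

Let $H$ be a Hilbert space with a finite orthonormal basis $(e_i)_{i\in I}$. Let $T$ be self-adjoint on $H\otimes H$, and let $T_j$ denote its action on factors $j,j+1$ of $H^{\otimes r}$. Assume the braid relation $T_1T_2T_1=T_2T_1T_2$.

For a permutation $\sigma\in S_r$, let $T_\sigma$ be the product of the $T_j$ along a reduced word for $\sigma$. Put $\Pi_r=\sum_\sigma T_\sigma$. Write $H^{\otimes0}=\mathbb C\Omega$, and let $\ell_i$ contract the first tensor factor with $e_i$.

**Theorem 2.2 ([BS94, Theorems 2.3 and 3.1]).** *If $\|T\|<1$, then $\langle\xi,\eta\rangle_T=\langle\xi,\Pi_r\eta\rangle$ is an inner product on $H^{\otimes r}$. On the Hilbert direct sum of these spaces, the operators $a_i^*\xi=e_i\otimes\xi$ are bounded. Their adjoints satisfy $a_i\Omega=0$ and*

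$$a_i=\ell_i(1+T_1+T_1T_2+\dots+T_1\cdots T_{r-1})\quad\text{on }H^{\otimes r}.$$

## 3 Security model

### 3.1 Independent sources and the Markov model

The *error* of $\mathrm{Ext}:\mathcal X\times\mathcal Y\to\{0,1\}$ on a distribution $p$ is $\frac12|\sum_{x,y}p(x,y)F_{xy}|$. It equals $1/2$ exactly when the output is constant.

**Definition 3.1.** $\mathrm{Ext}$ is a *classical $(k_1,k_2,\varepsilon)$ extractor* if its error is at most $\varepsilon$ for all independent $X,Y$ with min-entropies at least $k_1,k_2$. It is *strong* if the output remains $\varepsilon$-close to uniform jointly with either one of the inputs.

**Proposition 3.2 ([APS16, Lemma 9], for one bit).** *A classical $(k_1,k_2,\varepsilon)$ extractor is a $(k_1+\log\frac1\varepsilon,\,k_2+\log\frac1\varepsilon,\,\sqrt{3\varepsilon/2})$ extractor against quantum side information in the Markov model.*

### 3.2 Entangled sources

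**Definition 3.3.** A *commuting source* consists of a unit vector $\psi$ in a Hilbert space $\mathcal H$, a von Neumann algebra $\mathcal A$ on $\mathcal H$ with commutant $\mathcal B$, and POVMs $(P_x)\subset\mathcal A$ and $(Q_y)\subset\mathcal B$. Its distribution is $p(x,y)=\langle\psi,P_xQ_y\psi\rangle$. Its first min-entropy is defined by the guessing probability

$$2^{-H_{\min}(X|\mathcal B)}=\sup_{\text{POVMs }(G_x)\subset\mathcal B}\ \sum_x\langle\psi,P_xG_x\psi\rangle,$$

and $H_{\min}(Y|\mathcal A)$ is defined symmetrically. It is a *$(k_1,k_2)$ source* if these entropies are at least $k_1$ and $k_2$. It is a *tensor source* if $\mathcal H=\mathcal H_A\otimes\mathcal H_B$ is finite-dimensional and $\mathcal A$ is the full algebra of the first factor.

Tensor sources are the case of [SFR25, Definition 3.2] in which the processes emit no side information. A function that fails on them is therefore not a two-process extractor, even in the weak sense. Independent classical sources are the case $\mathcal H=\mathbb C$.

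**Definition 3.4.** We write $\varepsilon^*(k_1,k_2)$ for the supremum of the error of $\mathrm{Ext}$ over commuting $(k_1,k_2)$ sources.

The known security proof extends to commuting sources. Appendix A gives the details, following [SFR25, Lemma 4.2].

**Proposition 3.5.** *For every commuting $(k_1,k_2)$ source and all $O_y\in\mathcal B$ with $-Q_y\le O_y\le Q_y$,*

$$\Big|\sum_{x,y}F_{xy}\langle\psi,P_xO_y\psi\rangle\Big|\le\|F\|\,2^{-(k_1+k_2)/2}.$$

The choice $O_y=Q_y$ bounds the error. General $O_y$ describe an adversary who guesses the output from $Y$ and the rest of the second laboratory.

## 4 Attacks on two-source extractors

Both attacks start from the following way of turning a factorized matrix into a source.

### 4.1 Preparations

**Lemma 4.1.** *Let $\Psi=AB\ne0$, where $A,B$ are finite matrices over a tracial algebra $\mathcal M$. Label the rows of $\Psi$ by elements of $\mathcal X$ and its columns by elements of $\mathcal Y$, allowing repetitions. Let $P_x$ and $Q_y$ select the rows labelled $x$ and the columns labelled $y$. There is a commuting source with $p(x,y)=\|P_x\Psi Q_y\|_2^2/\|\Psi\|_2^2$ and*

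$$2^{-H_{\min}(X|\mathcal B)}\le\frac{\max_x\|P_xA\|^2\,\|B\|_2^2}{\|\Psi\|_2^2},\qquad
2^{-H_{\min}(Y|\mathcal A)}\le\frac{\|A\|_2^2\,\max_y\|BQ_y\|^2}{\|\Psi\|_2^2}.$$

*If $\mathcal M$ is a full matrix algebra, this is a tensor source.*

*Proof.* Let $\mathcal H$ consist of the matrices of the same shape as $\Psi$ with entries in $L^2(\mathcal M,\tau)$. Let $\mathcal A$ be left multiplication by square matrices over $\mathcal M$. By the commutation theorem for traces, $\mathcal B$ is right multiplication by square matrices over $\mathcal M$. Take $\psi=\Psi/\|\Psi\|_2$. For a POVM $(G_x)$ acting on the right,

$$\sum_x\|P_xABG_x^{1/2}\|_2^2\le\max_x\|P_xA\|^2\sum_x\|BG_x^{1/2}\|_2^2=\max_x\|P_xA\|^2\,\|B\|_2^2.$$

The other bound is symmetric. If $\mathcal M$ is a full matrix algebra, then $\mathcal H$ is a space of rectangular complex matrices, which is the tensor product of its row and column spaces. ∎

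In particular, take $\mathcal M=\mathbb C$. A nonzero real $N\times N$ matrix $\Psi$ then gives a tensor source with $p(x,y)\propto\Psi_{xy}^2$ and both guessing probabilities at most

$$\frac{\gamma_2(\Psi)^2}{N\,\mathbb E[\Psi^2]}. \tag{2}$$

### 4.2 The fourth-moment lemma

The braid relation is a severe restriction on $T$. It holds automatically, however, if the variables have two colours and only differently coloured variables interact. The same structure underlies groups acting on products of two trees [BM00]. That cyclic symmetry of $T$ yields a trace is due to Bożejko and Speicher [BS94, Section 4], and we include the short argument.

**Lemma 4.2.** *Let $I$ be a finite set coloured red and blue. Let $\kappa:I^4\to\mathbb R$ be invariant under cyclic shifts and reversal, and zero unless the four colours alternate. Suppose that the operator*

$$T(e_k\otimes e_l)=\sum_{i,j}\kappa(i,j,k,l)\,e_j\otimes e_i$$

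*has norm at most 1. Then there is a tracial algebra generated by self-adjoint elements $(s_i)_{i\in I}$ with the following properties.*

*(a) $\tau(s_i^2)=1$ and $\tau(s_is_js_ks_l)=\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk}+\kappa(i,j,k,l)$.*

*(b) Every $p\times q$ matrix whose entries are distinct $s_i$ of one colour has norm at most $\sqrt p+\sqrt q$.*

*Proof.* First suppose $\|T\|<1$. Reversal symmetry makes $T$ self-adjoint. The operator $T$ kills two factors of equal colour and exchanges unequal colours. So $T_1T_2T_1$ and $T_2T_1T_2$ kill every basis tensor unless its three colours are pairwise different. Hence both operators are zero, and Theorem 2.2 applies. Put $s_i=a_i+a_i^*$, let $\mathcal M$ be the von Neumann algebra they generate, and let $\tau(z)=\langle\Omega,z\Omega\rangle_T$.

*Traciality.* Let $R$ reverse the order of the tensor factors. Since $\kappa(j,i,l,k)=\kappa(i,j,k,l)$, we have $RT_jR=T_{r-j}$ on $H^{\otimes r}$. Thus $R$ commutes with $\Pi_r$ and is unitary for the deformed inner product. Put $b_j=Ra_jR$ and $s_j'=b_j+b_j^*$.

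The operator $b_j^*$ appends $e_j$ on the right. Therefore $[a_i^*,b_j^*]=0$, and taking adjoints gives $[a_i,b_j]=0$. Let $\ell_j'$ contract the last factor with $e_j$. For $\xi\in H^{\otimes r}$, Theorem 2.2 gives

$$[a_i,b_j^*]\xi=\ell_iT_1\cdots T_r(\xi\otimes e_j),\qquad
[b_j,a_i^*]\xi=\ell_j'T_r\cdots T_1(e_i\otimes\xi).$$

For $\xi=\Omega$, both equal $\delta_{ij}\Omega$. For $\xi=e_{k_1}\otimes\dots\otimes e_{k_r}$, the coefficients of $e_{l_1}\otimes\dots\otimes e_{l_r}$ are, respectively,

$$\sum_{m}\prod_{h=1}^r\kappa(l_h,m_{h-1},k_h,m_h)\qquad\text{and}\qquad\sum_{m}\prod_{h=1}^r\kappa(m_h,l_h,m_{h-1},k_h).$$

Here $m_0=i$, $m_r=j$, and the other $m_h$ are summed over. The two expressions agree by cyclic symmetry, so $[s_i,s_j']=0$.

Since $s_j'\Omega=s_j\Omega$, every $z\in\mathcal M$ satisfies

$$\tau(zs_j)=\langle\Omega,zs_j'\Omega\rangle_T=\langle s_j'\Omega,z\Omega\rangle_T=\tau(s_jz).$$

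By iteration and weak continuity, $\tau$ is a trace. Induction on the tensor degree shows that $\Omega$ is cyclic for the $s_j'$. It is therefore separating for $\mathcal M$, and $\tau$ is faithful.

*Moments.* Part (a) follows from $s_i\Omega=e_i$, from $s_ks_l\Omega=e_k\otimes e_l+\delta_{kl}\Omega$, and from $\Pi_2=1+T$.

*Norms.* Fix a colour. The closed span of $\Omega$ and the tensors of that colour is invariant under the $s_i$ of that colour. Restriction to this subspace is injective on the C\*-algebra they generate, because $\Omega$ is separating. It therefore preserves all matrix norms.

On this subspace $T$ vanishes, so $a_ia_j^*=\delta_{ij}$. The matrix in (b) is $C+D^*$, where $C$ is the corresponding $p\times q$ array of creation operators and $D$ is the transposed array. We have $C^*C=p\cdot1$ and $D^*D=q\cdot1$, which proves (b).

If $\|T\|=1$, apply the construction to $(1-1/j)\kappa$ for $j=2,3,\dots$. By (b), all the generators have norm at most 2. Their classes in the tracial ultraproduct satisfy (a) and (b). ∎

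### 4.3 Sources with a prescribed distribution

**Theorem 4.3.** *Let $|\mathcal X|=N_1$ and $|\mathcal Y|=N_2$. Let $g\in[-1,1]^{\mathcal X\times\mathcal Y}$ satisfy $\mathbb E[g]\ge0$, and let $L_1,L_2$ be positive integers with $L_1L_2\ge\|g\|^2$. There is a commuting source with $p(x,y)\propto1+g_{xy}$ and*

$$H_{\min}(X|\mathcal B)\ge\log\frac{N_1}{L_1}-3,\qquad H_{\min}(Y|\mathcal A)\ge\log\frac{N_2}{L_2}-3.$$

*Proof.* Put $d=L_1L_2$. Consider a graph with four disjoint classes of vertices,

$$U=\mathcal X\times[L_2],\qquad V=\mathcal Y\times[L_1],\qquad W,\qquad W',$$

where $|W|=|W'|=d$. Join every vertex of $U\cup V$ to every vertex of $W\cup W'$, and let $I$ be the set of undirected edges. Colour the edges of types $UW$ and $VW'$ red, and the others blue. Write $g_{uv}$ for the entry of $g$ at the first coordinates of $u$ and $v$.

Each $(u,w,v,w')\in U\times W\times V\times W'$ defines a four-cycle whose colours alternate. Set $\kappa=g_{uv}/d$ on the eight orderings of its edges obtained by traversing the cycle. Set $\kappa=0$ elsewhere.

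*The norm of $T$.* The operator $T$ kills $e_k\otimes e_l$ unless $(k,l)$ is a path between $U$ and $V$, or between $W$ and $W'$. It sends such a path to a combination of paths with the same start and end, passing through the opposite middle class. So $T$ is a direct sum of a zero block and blocks $\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$, one for each ordered pair of endpoints.

- For endpoints $u,v$, the matrix $Z$ is $d\times d$ with every entry equal to $g_{uv}/d$. Its norm is $|g_{uv}|\le1$.
- For endpoints $w,w'$, we have $Z=(g_{uv}/d)_{u,v}$. This is $g/d$ tensored with the $L_2\times L_1$ all-ones matrix. Its norm is $\|g\|/\sqrt d\le1$.

Lemma 4.2 therefore gives a self-adjoint variable for each edge.

*The distribution.* Let $w$ range over $W\cup W'$, and define

$$A=(s_{uw})_{u,w},\qquad B=(s_{wv})_{w,v},\qquad\Psi=AB.$$

By Lemma 4.2(a),

$$\tau(\Psi_{uv}^*\Psi_{uv})=\sum_{w,\tilde w}\tau(s_{v\tilde w}s_{\tilde wu}s_{uw}s_{wv})=2d+2d^2\,\frac{g_{uv}}d=2d(1+g_{uv}).$$

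The first term comes from $w=\tilde w$. The second comes from the pairs with one vertex in $W$ and the other in $W'$. The source of Lemma 4.1 thus has the required distribution. Since $\mathbb E[g]\ge0$, we also have $\|\Psi\|_2^2\ge2d|U||V|$.

*The entropies.* The nonzero rows of $P_xA$ form two $L_2\times d$ blocks placed side by side, each of a single colour. Lemma 4.2(b) gives

$$\|P_xA\|^2\le2(\sqrt{L_2}+\sqrt d)^2\le8d.$$

Moreover $\|B\|_2^2=2d|V|$. By Lemma 4.1,

$$2^{-H_{\min}(X|\mathcal B)}\le\frac{8d\cdot2d|V|}{2d|U||V|}=\frac{8L_1}{N_1}.$$

The bound for $Y$ is symmetric. ∎

Our first main result follows.

**Theorem 4.4.** *For every $\mathrm{Ext}$ and all $0\le k_1,k_2\le n-3$,*

$$\frac12\min\Big\{1,\ \frac{2^n}{16\|F\|}\,2^{-(k_1+k_2)/2}\Big\}\ \le\ \varepsilon^*(k_1,k_2)\ \le\ \frac12\|F\|\,2^{-(k_1+k_2)/2}.$$

*If $k_1+k_2\le2n-2\log\|F\|-8$, then $\mathrm{Ext}$ is constant on some commuting $(k_1,k_2)$ source.*

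*Proof.* The upper bound is Proposition 3.5. For the lower bound, flip the output if necessary so that $\mathbb E[F]\ge0$. Put

$$L_i=\lfloor2^{n-k_i-3}\rfloor\ge2^{n-k_i-4},\qquad\beta=\min\{1,\sqrt{L_1L_2}/\|F\|\}.$$

Theorem 4.3 with $g=\beta F$ gives a $(k_1,k_2)$ source with

$$\sum_{x,y}p(x,y)F_{xy}=\frac{\mathbb E[F]+\beta}{1+\beta\,\mathbb E[F]}\ge\beta.$$

Under the last hypothesis of the theorem, $\beta=1$. ∎

**Corollary 4.5.** *Suppose that $\|F\|\le C2^{n/2}$ and $0\le k_1,k_2\le n-3$. Then $\varepsilon^*(k_1,k_2)$ is within a factor $16C$ of $\frac12\min\{1,2^{(n-k_1-k_2)/2}\}$. If $k_1+k_2\le n-8-2\log C$, the output is constant on some commuting $(k_1,k_2)$ source.*

All but an $o(1)$ fraction of functions satisfy the hypothesis with $C=3$ [Gem80]. They therefore fail whenever $k_1+k_2\le n-12$.

For an explicit example, let $N$ be an odd prime and $F_{xy}=\chi(x+y)$, where $\chi$ is the quadratic character modulo $N$ with $\chi(0):=1$. Gauss sums give $\|F\|\le\sqrt N+1$. So this Paley extractor fails whenever $k_1+k_2\le n-10$. Classically, it has error $2^{-\Omega_\delta(n)}$ when $k_1\ge(\frac12+\delta)n$ and $k_2\ge\delta n$ [Kar92]. At entropies $(0.6n,0.3n)$ and for large $n$, it is thus exponentially secure in the Markov model by Proposition 3.2, yet constant on a commuting source.

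### 4.4 Limits for generic extractors

We now drop the assumption on $\|F\|$. From here on, $n$ is an integer.

**Corollary 4.6.** *Every classical $(n-1,n-1,\varepsilon)$ extractor is constant on a commuting source with both entropies at least $\log\frac1\varepsilon-14$.*

*Proof.* A vector $a\in[-1,1]^N$ is the difference of $a+3\cdot\mathbf 1$ and $3\cdot\mathbf 1$. Both are multiples of distributions with min-entropy at least $n-1$, and their total mass is at most $7N$. Hence

$$|a^TFb|\le98\,\varepsilon N^2\qquad\text{for all }a,b\in[-1,1]^N. \tag{3}$$

Apply Lemma 2.1, and keep the rows with $\mu_x\le2/N$ and the columns with $\nu_y\le2/N$. At least $N/2$ of each remain. The resulting submatrix $F'$ satisfies $1\le\|F'\|\le392\,\varepsilon N$. Now apply Theorem 4.3 to whichever of $\pm F'$ has nonnegative mean, with $L_1=L_2=\lceil\|F'\|\rceil\le2^{10}\varepsilon N$. ∎

**Corollary 4.7.** *Let $c>0$. If $\varepsilon^*(k,k)\le2^{-c(k-t)}$ for all real $k\le n$, then $t\ge\frac{c}{1+c}n-14-\frac1c$.*

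*Proof.* The hypothesis at $k=n-1$ and Corollary 4.6 show that the error is $1/2$ at $k_0=c(n-1-t)-14$. Hence $c(k_0-t)\le1$. This gives $(1+c)t\ge cn-c-14-1/c$, and the claim follows. ∎

In contrast, a random function has classical error $O(\sqrt{n2^{-k}})$ for all $k\le n$ [CG88]. By Proposition 3.2, it achieves $c=1/6$ and $t=O(\log n)$ in the Markov model.

The next result shows that no function comes close to this classical error at any single entropy well between $\log n$ and $n/2$.

**Theorem 4.8.** *For every $\mathrm{Ext}$ and $0\le k\le n/2-3$, we have $\varepsilon^*(k,k)\ge2^{-k/4}/48$.*

*Proof.* Put $K=2^k$ and $\beta=2\varepsilon^*(k,k)$. We may assume $\beta\le1/24$. Let $L=\lfloor N/(8K)\rfloor\ge N/(16K)$.

Uniform inputs give $|\mathbb E[F]|\le\beta$. Theorem 4.3, applied to $g$ or $-g$, then gives $|\mathbb E[Fg]|\le3\beta$ whenever $|g_{xy}|\le1$ and $\|g\|\le L$. By duality of norms, $F=h+\rho$ with

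$$\sum_{x,y}|\rho_{xy}|+L\|h\|_1\le3\beta N^2.$$

The singular value decomposition gives $h_{xy}=\langle u_x,v_y\rangle$ with $\sum_x\|u_x\|^2=\sum_y\|v_y\|^2\le48\beta NK$. Restrict all matrices to the $N/2$ rows with the shortest $u_x$ and the $N/2$ columns with the shortest $v_y$. On this submatrix,

$$\gamma_2(h)\le\gamma:=96\beta K,\qquad\mathbb E|\rho|\le12\beta\le\tfrac12.$$

It follows that $\frac12\le\mathbb E[Fh]\le\frac32$ and

$$\mathbb E[h^2]=\mathbb E[Fh]-\mathbb E[\rho h]\le a^2:=2+12\beta\gamma.$$

Consider $\Psi^\pm_{xy}=2a\pm h_{xy}$. Their mean squares lie in $[a^2,9a^2]$. Since $\gamma^2\le8Ka^2$, formula (2) bounds their guessing probabilities by

$$2(2+\sqrt{8K})^2/N\le48K/N\le1/K.$$

Both therefore define $(k,k)$ sources, so

$$4a\le8a\,\mathbb E[Fh]=\mathbb E[F(\Psi^+)^2]-\mathbb E[F(\Psi^-)^2]\le18a^2\beta.$$

Thus $2\beta^2+1152\beta^4K=a^2\beta^2\ge4/81$. Together with $\beta\le1/24$, this implies $\beta^4K\ge24^{-4}$. ∎

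### 4.5 Attacks in finite dimensions

We say that $\mathrm{Ext}$ has *margin complexity* at most $\gamma$ if $F_{xy}=\operatorname{sign}\Theta_{xy}$ for a real matrix $\Theta$ with $|\Theta_{xy}|\ge1$ and $\gamma_2(\Theta)\le\gamma$.

**Lemma 4.9.** *For such a $\Theta$, let $\pi(z)=\prod_{i=1}^s(\alpha_i+z)$ with $\alpha_i\in[1,\gamma]$. Suppose that*

$$\mathbb E[\pi(-|\Theta|)^2]\le\eta\,\mathbb E[\pi(|\Theta|)^2], \tag{4}$$

*where functions act entrywise. Then $\mathrm{Ext}$ takes one value with probability at least $1-2\eta$ on a tensor source with both entropies at least $n-1-2s\log(2\gamma)$.*

*Proof.* The matrices $\Psi^\pm=\pi(\pm\Theta)$ satisfy $\gamma_2(\Psi^\pm)\le(2\gamma)^s$. Their mean squares sum to at least $M:=\mathbb E[\pi(|\Theta|)^2]\ge1$. Choose a sign for which the mean square is at least $M/2$. Then (2) gives the entropy bound. Wherever $F_{xy}$ has the opposite sign, the entry of the chosen matrix is $\pi(-|\Theta_{xy}|)$. By (4), these entries have total probability at most $2\eta$. ∎

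The next proof uses Newman's polynomial [New64], in the spirit of Aaronson's theorem that postselected quantum computation captures PP [Aar05].

**Theorem 4.10.** *Let $\mathrm{Ext}$ have margin complexity at most $\gamma$, and let $t\ge1$ be an integer. Then $\mathrm{Ext}$ takes one value with probability at least $1-2\cdot9^{-t}$ on a tensor source with both entropies at least $n-1-2t\log^2(2\gamma)$.*

*Proof.* Take $\pi(z)=\prod_{i=0}^{\lfloor\log\gamma\rfloor}(2^i+z)^t$. Let $1\le z\le\gamma$. Every ratio $|2^i-z|/(2^i+z)$ is at most 1, and the one with $2^i\le z<2^{i+1}$ is at most $1/3$. So (4) holds with $\eta=9^{-t}$. The degree of $\pi$ is at most $t\log(2\gamma)$. ∎

Suppose that $\mathrm{Ext}$ is the majority of an odd number $D$ of votes, each depending on $y$ only through an $\ell$-bit function of $y$. Its margin complexity is at most $D2^\ell$: let $u_x$ list all possible votes as signs, and let $v_y$ indicate the ones that are cast. The constant-error extractors of Ben-Aroya, Doron and Ta-Shma for nearly logarithmic entropy [BDT17] have this form, with $D=\operatorname{poly}(n)$ and $\ell=\operatorname{polylog}(n)$. They therefore fail at entropy $n-\operatorname{polylog}(n)$.

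A random majority gives a sharper separation. The proof is in Appendix B.

**Theorem 4.11.** *For every $\eta\in(0,\frac12)$ there is a constant $C_\eta$ with the following property. For all integers $n\ge2$ and $r$ with $\log n\le r\le n$, some function $\mathrm{Ext}$*

1. *is a strong classical $(k,k,2\sqrt{n2^{-k}})$ extractor for every integer $k\le r$, and*
2. *takes one value with probability at least $1-2\eta$ on a tensor source with both entropies at least $n-C_\eta r$.*

Choosing $r=\lceil3\log n\rceil$ gives Theorem 1.3. For $r\ge3\log n$, the entropy deficit in part 2 is $O(\log\frac1\varepsilon)$, where $\varepsilon$ is the classical error bound at $k=r$.

This order is optimal. By (3), every classical $(n-1,n-1,\varepsilon)$ extractor has $\|F\|^4\le\operatorname{tr}[(FF^T)^2]\le98\,\varepsilon N^4$. Proposition 3.5 then bounds its error at entropies $n-b$ by $2^{b}(98\varepsilon)^{1/4}$.

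Finally, we record what would be needed to carry out the first attack in finite dimensions.

**Proposition 4.12.** *Suppose that the tracial algebra used in Theorem 4.3 embeds, preserving the trace, into an ultraproduct of matrix algebras. Then tensor sources achieve the same distribution and entropy bounds up to arbitrarily small errors.*

*Proof.* The blocks $P_xA$ and $BQ_y$ involve disjoint sets of variables. Lift each block to a sequence of complex matrices with the same operator norm bound. The quantities $\|A\|_2$, $\|B\|_2$ and $\|P_xABQ_y\|_2$ converge along the ultrafilter. Apply Lemma 4.1 to the lifts. ∎

## 5 Conclusion

For commuting sources, the bound (1) describes every one-bit extractor of optimal spectral norm, however well that extractor performs classically. Already in finite dimensions, classical security with error $\varepsilon$ guarantees tolerance of only $\Theta(\log\frac1\varepsilon)$ missing bits of entropy. The generic reduction of the Markov model thus has no useful analogue for causally independent processes.

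Two questions remain open. First, we have not shown that random functions or the Paley extractor fail on tensor sources. By Proposition 4.12, a proof of their security below the threshold of Corollary 4.5 would show that a concrete algebra violates the Connes embedding conjecture. Since that conjecture is false [JNV+20], either answer is possible.

Second, we have not excluded every function at entropy rates below one half when the error may be constant. The proof of Theorem 4.8 restricts the candidates. If a function is secure against commuting sources at entropy $k$, its sign matrix is close in mean absolute value to a matrix of trace norm $O(2^{n+k})$. For small error, every such approximation must have a large mean square. We do not know whether a secure function of this kind exists.

## A Proof of Proposition 3.5

Let $e\in\mathcal A$ and $e'\in\mathcal B$ be the projections onto $\overline{\mathcal B\psi}$ and $\overline{\mathcal A\psi}$. Compress all operators to $ee'\mathcal H$. The compressed algebras are each other's commutants, and $\psi$ is cyclic for both. The expectations $\langle\psi,ab\psi\rangle$ with $a\in\mathcal A$ and $b\in\mathcal B$ are unchanged.

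The map $b\mapsto be$ is an isomorphism from $e'\mathcal Be'$ onto the second compressed algebra, and symmetrically for the first. So POVMs lift, and the guessing probabilities do not increase. We may therefore assume that $\psi$ is cyclic and separating.

Let $\Delta$ and $J$ be the modular operator and conjugation of $(\mathcal A,\psi)$ [Tak03]. Then $J\mathcal AJ=\mathcal B$ and $J\psi=\psi$. For self-adjoint $a\in\mathcal A$ and $b\in\mathcal B$, we have $\Delta^{1/2}a\psi=Ja\psi$ and $\Delta^{-1/2}b\psi=Jb\psi$. Put

$$\xi_x=\Delta^{1/4}P_x\psi,\qquad\zeta_y=\Delta^{-1/4}O_y\psi.$$

The operators $JP_xJ$ form a POVM in $\mathcal B$, the pretty good measurement. Hence

$$\sum_x\|\xi_x\|^2=\sum_x\langle\psi,P_x\,JP_xJ\,\psi\rangle\le2^{-k_1}.$$

On self-adjoint elements of $\mathcal B$, consider the form

$$(b,c)=\langle\psi,b\,JcJ\,\psi\rangle=\langle\Delta^{-1/4}b\psi,\Delta^{-1/4}c\psi\rangle.$$

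Since $b$ and $JcJ$ commute, it is real and symmetric, and it is nonnegative when $b,c\ge0$. From $(Q_y+O_y,Q_y-O_y)\ge0$ we get

$$\sum_y\|\zeta_y\|^2\le\sum_y(Q_y,Q_y)\le2^{-k_2}.$$

Finally, $\langle\psi,P_xO_y\psi\rangle=\langle\xi_x,\zeta_y\rangle$, and

$$\Big|\sum_{x,y}F_{xy}\langle\xi_x,\zeta_y\rangle\Big|\le\|F\|\Big(\sum_x\|\xi_x\|^2\Big)^{1/2}\Big(\sum_y\|\zeta_y\|^2\Big)^{1/2}.\qquad∎$$

## B Proof of Theorem 4.11

We use the polynomial design of Nisan and Wigderson [NW94]. Put $K_0=2^r\ge n$, and choose a prime $D$ with $2K_0^6\le D\le4K_0^6$. To $x\in\{0,1\}^n$ associate the polynomial $\phi_x(j)=\sum_ix_ij^{i-1}$ over $\mathbb F_D$. Take independent uniform signs $\sigma(y,j,a)$ for $y\in\{0,1\}^n$ and $j,a\in\mathbb F_D$. Define

$$\Theta_{xy}=\sum_{j\in\mathbb F_D}\sigma(y,j,\phi_x(j)),\qquad F_{xy}=\operatorname{sign}\Theta_{xy}.$$

Since $D$ is odd, $1\le|\Theta_{xy}|\le D$. Also $\gamma_2(\Theta)\le D^2$.

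**Classical security.** Let $K=2^k\le K_0$. We may assume $K\ge n$, since otherwise the claimed error exceeds 1. Fix sets $S,S'$ of size $K$, and signs $a_x,b_y$ on them.

Call $(j,a)$ *shared* if $\phi_x(j)=a$ for at least two $x\in S$. Condition on all the signs at shared points. The variables $F_{xy}$ with $(x,y)\in S\times S'$ are now independent.

The graph of each $\phi_x$ contains $w\le(K-1)(n-1)<K_0^2$ shared points. A sum of $D-w$ uniform signs takes at most $w+1$ values in $[-w,w]$, each with probability at most $(D-w)^{-1/2}$. By symmetry, the conditional mean of $F_{xy}$ has absolute value at most

$$\frac{w+1}{\sqrt{D-w}}\le\frac1{K_0}\le\sqrt{n/K}.$$

Hoeffding's inequality gives

$$\Pr\Big[\frac1{K^2}\sum_{S\times S'}a_xb_yF_{xy}>4\sqrt{n/K}\Big]\le e^{-9nK/2}.$$

There are at most $(2N)^{2K}\le2^{4nK}$ choices of sets and signs. The probability that any of them violates the bound is at most $2^{-2nK}$. Summed over $k$, this is less than $1/N$. Every distribution of min-entropy at least $k$ is a mixture of uniform distributions on $K$ points. So part 1 fails with probability less than $1/N$.

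**The attack.** Choose an integer $t$ with $\eta2^{\sqrt t}\ge3$, and set $C_\eta=35t$. If $(2D)^{2t}>N$, then $n<18tr$, and a deterministic source satisfies part 2.

Otherwise $t\le D$. Put $\alpha=\sqrt{tD}\le D$ and $\pi(z)=(\alpha+z)^t$. A sum $\theta$ of $D$ uniform signs satisfies

$$\mathrm E\,\theta^{2t}\le(2t-1)!!\,D^t\le\alpha^{2t},\qquad\mathrm E\,|\theta|\ge\sqrt{D/3}.$$

The second bound follows from Hölder's inequality and $\mathrm E\,\theta^4\le3D^2$. Using $|\alpha-|\theta||\le\max\{\alpha,|\theta|\}$ and Jensen's inequality, we obtain

$$\mathrm E\,\pi(-|\theta|)^2\le2\alpha^{2t},\qquad
\mathrm E\,\pi(|\theta|)^2\ge\alpha^{2t}\big(1+(3t)^{-1/2}\big)^{2t}\ge2^{\sqrt t}\alpha^{2t}.$$

Let $Z$ be the average of $\eta\,\pi(|\Theta_{xy}|)^2-\pi(-|\Theta_{xy}|)^2$ over all $(x,y)$. Its expectation is at least 1, and $Z\le(2D)^{2t}\le N$ always. So $Z\ge0$, which is condition (4), holds with probability at least $1/N$.

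Some choice of signs therefore satisfies both (4) and part 1. Lemma 4.9 then gives part 2, because $1+2t\log(2D^2)\le1+2t(12r+5)\le35tr$. ∎
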